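# Pricing Leakage: Bias and Minimax Risk of Anchored Estimators in Spatial Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When spillover is an additive function of distance, the bias of an anchored regression estimator splits into a level term, a shape error and a leakage term. Watson et al. (2026) derived this decomposition and assumed that the leakage vanishes. We give two results that do without this assumption.

The first covers any fixed geometry, with complete randomisation of clusters having equal source counts, fixed weights and a linear working class. It is a finite-sample bound on the distance between the leakage and a computable design constant, which need not be zero.

The second concerns planar trials with shape-regular polygonal clusters, Poisson unit locations and a fixed fraction of isolated treated clusters. The kernel lies in a known Sobolev ball and is constant beyond a known range, the errors are Gaussian with known well-conditioned covariance, and the signal strength obeys an explicit growth bound. With high probability, one anchored plug-in is then minimax up to constants, among all estimators and for all linear estimands at once. Its worst-case risk has the order of the squared level bias plus an explicit term. The rates for the direct and dose–response effects change at a critical cluster size.

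**Key words:** cluster trial; deconvolution; interference; minimax risk; spatial statistics

## 1. Introduction

### 1.1 Background

Vector control and other place-based interventions affect people who live near those treated. A cluster randomised trial of such an intervention can be analysed by regressing outcomes on own treatment and on a distance-weighted count of treated sources. The weight function is the spillover kernel.

Watson et al. (2026) showed that the additive level of this kernel is not identified, so that an estimator must fix it through an *anchor*. Their main result, Theorem 3, writes the bias of an anchored plug-in as the sum of a level term, a shape term and a leakage term. The identity is exact. Its asymptotic form keeps only the first two terms and requires *anchor-compatibility*, their Condition 1, whose second part postulates that leakage is negligible.

This leaves two questions. What does the leakage converge to when nothing is postulated about it? How small can shape error, leakage and variance be made together, by any estimator?

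### 1.2 Spillover kernels in earlier work

Design-based methods allow heterogeneous effects and do not estimate a common kernel. Wang et al. (2025) estimate marginal effects by distance, and Leung (2025) balances bias and variance in cluster trials with decaying interference. Faridani and Niehaus (2026) obtain the optimal rate for the global effect over designs and linear estimators. Faridani and Leung (2026) do the same for the average effect of a single site. Their models and ours are not nested. Auerbach et al. (2024) show that comparisons close to a treatment boundary recover the direct effect, a mechanism that also operates here.

The closest mathematical work concerns interaction kernels in particle systems. Wang, Seroussi and Lu (2023) split the normal operator into a mean-field part and a multiple of the identity, and find the minimax rate for a fixed number of particles. They point to a growing number of particles as an open direction. Zhang et al. (2025) treat ill-posed kernel problems under an assumed spectral decay. Our information form has an analogous split. We derive its spectrum from the cluster geometry, keep track of cluster size, and work with one trial rather than independent replicates.

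Several tools are classical. Misspecified least squares approximates a population projection (White, 1980). Our working class is built like the basis of Demmler and Reinsch (1975), and the reduction of a linear functional to a one-dimensional subproblem follows Donoho (1994). The upper bound in Lemma 1 is the known average Fourier decay of a polygon (Podkorytov, 1991; Brandolini et al., 1997).

### 1.3 Outline

Sections 2 and 3 recall the estimands and the aliasing of the level. Section 4 gives the limit of the leakage under complete randomisation (Theorem 1) and then the main result, matching risk bounds for planar trials under Conditions 1–3 (Theorem 2). Section 5 draws consequences for design. All proofs are in the Supplementary Material.

## 2. Estimands

### 2.1 Setup and potential outcomes

We use the model of Watson et al. (2026). Unit $i$ lies in cluster $k(i)$, and $\mathbf z\in\{0,1\}^K$ allocates the $K$ clusters. Source $t$ belongs to cluster $\iota(t)$ and lies at distance $d_{i,t}$ from unit $i$. Outcomes are
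$$
y_i=\alpha+\tau z_{k(i)}+S[\phi]_i(\mathbf z)+\varepsilon_i,\qquad 
S[f]_i(\mathbf z)=\sum_{t\in\mathcal T_i}f(d_{i,t})z_{\iota(t)},
$$
where the errors have mean zero given the design. The exposure set $\mathcal T_i$ contains every source except $q$ sources from the unit's own cluster. We write $S[f](\mathbf z)=G[f]\mathbf z$, and $\tilde{\mathbf z}$ for the vector of unit-level treatments. A triple $u=(\alpha,\tau,f)$ has mean vector
$$
\eta_u(\mathbf z)=\alpha\mathbf 1+\tau\tilde{\mathbf z}+S[f](\mathbf z).
$$

### 2.2 Estimands as linear functionals

A finite signed measure $w$ on distances and an indicator $c\in\{0,1\}$ define
$$
\theta(u)=c\tau+\langle f,w\rangle,\qquad \ell=\langle 1,w\rangle+qc .
$$
The estimand is $\theta=\theta(\alpha,\tau,\phi)$, and $\ell$ is its level leverage.

The direct effect $\tau_{DE}$ has $c=1$ and $w=0$. The dose–response value $\phi(d)$ has $c=0$ and a point mass at $d$. For $\tau_{\rm cluster}$ and $ATE_{\rm trial}$, $c=1$ and $w$ counts the distances of within-cluster pairs and of all pairs, respectively, divided by the number of units.

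## 3. Identifiability

If $M(\mathbf z)$ is the number of treated sources, then $S[1](\mathbf z)=M(\mathbf z)\mathbf 1-q\tilde{\mathbf z}$. An anchor is a linear functional $A$ with $A(1)=1$, and its error is $\bar e=A(\phi)$. The triple
$$
u_0=\{\alpha+\bar eM(\mathbf z),\ \tau-q\bar e,\ \phi-\bar e\}
$$
therefore has the same mean vector as the truth, while
$$
\theta=\theta(u_0)+\ell\bar e. \tag{1}
$$
This is the level aliasing of Watson et al. (2026, Proposition 1). What remains is the estimation of $\theta(u_0)$.

## 4. Estimation and Bias

### 4.1 Working model

Let $\mathcal K=\mathrm{span}(\psi_1,\dots,\psi_J)$ with $A=0$ on $\mathcal K$, and put $\mathcal U=\mathbb R^2\times\mathcal K$. For a positive definite weight matrix $\Omega$, define $\langle u,u'\rangle_{\mathbf z}=\eta_u^\top\Omega\eta_{u'}$, and let $\Pi_{\mathbf z}$ be the corresponding projection onto $\mathcal U$. The plug-in $\hat\theta$ evaluates $\theta(\cdot)$ at the generalised least squares fit in $\mathcal U$.

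Take any $\kappa\in\mathcal K$ and put $\tilde e=\phi-\bar e-\kappa$. Since $\mathbb E(\hat\theta\mid\mathbf z)=\theta(\Pi_{\mathbf z}u_0)$ and $u_0-(0,0,\tilde e)\in\mathcal U$, equation (1) gives the identity of Watson et al.:
$$
\mathbb E(\hat\theta\mid\mathbf z)-\theta=-\ell\bar e-\langle\tilde e,w\rangle+\mathcal P(\tilde e;\mathbf z),\qquad 
\mathcal P(f;\mathbf z)=\theta\{\Pi_{\mathbf z}(0,0,f)\}. \tag{2}
$$
The last term is the leakage.

### 4.2 Leakage under complete randomisation

In this subsection the geometry is arbitrary and fixed, clusters have equal source counts, and $\Omega$ does not depend on the allocation or the outcomes. Exactly $pK$ clusters, $0<p<1$, are treated uniformly at random. Put $v=p(1-p)K/(K-1)$.

Define $\langle u,u'\rangle_*=\mathbb E\langle u,u'\rangle_{\mathbf z}$, assumed positive definite on $\mathcal U$. Let $\Pi_*$ be the associated projection, and set $\mathcal P_*(f)=\theta\{\Pi_*(0,0,f)\}$. As $\eta_u$ is affine in $\mathbf z$, we can write
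$$
\Omega^{1/2}\eta_u(\mathbf z)=m_u+H_u(\mathbf z-p\mathbf 1),\qquad H_u\mathbf 1=0,
$$
so that $\|u\|_*^2=|m_u|^2+v\|H_u\|_F^2$. Finally, let
$$
\gamma=\max_{u\in\mathcal U}\frac{\|H_u\|_{\rm op}^2}{\|u\|_*^2},\qquad
\|\theta\|_*=\max_{u\in\mathcal U}\frac{|\theta(u)|}{\|u\|_*},\qquad 
r=(I-\Pi_*)(0,0,\phi-\bar e).
$$

**Theorem 1 (The limit of the leakage).** *There is a set $\mathcal Z_0$ of allocations, not depending on $\phi$ or $(w,c)$, with probability at least $1-20(J+2)^2\gamma/v$, on which the fit exists and*
$$
\mathbb E(\hat\theta\mid\mathbf z)-\theta=-\ell\bar e-\langle\tilde e,w\rangle+\mathcal P_*(\tilde e)+\mathrm{rem}(\mathbf z).
$$
*The remainder satisfies*
$$
\mathbb E\{\mathrm{rem}^2\,1_{\mathcal Z_0}\}\le16(J+2)\|\theta\|_*^2\left(\gamma\|r\|_*^2/v+\|H_r\|_{\rm op}^2\right).
$$

**Corollary 1.** *Let $K\to\infty$ with $J$ fixed and $p$ bounded away from $0$ and $1$. Suppose that the following are bounded: the cluster sizes, $\|\Omega\|_{\rm op}$, each $\langle\psi_j,w\rangle$, and the absolute row and column sums of each $G[\psi_j]$ and of $G[\phi-\bar e]$. Suppose also that the expected weighted Gram matrix of the working columns has smallest eigenvalue at least a constant times $K$. Then $\mathrm{rem}=O_p(K^{-1/2})$. Hence the conditional bias equals $-\ell\bar e-\langle\tilde e,w\rangle+o_p(1)$ if and only if $\mathcal P_*(\tilde e)\to0$.*

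The limit can be nonzero even when the anchor is valid and the shape term vanishes. Let each cluster consist of five units, all of them sources, at positions $0,\dots,4$ on a line, with $q=1$. Place the clusters more than 5 apart, and take $\Omega=I$ and $\psi_1(d)=(5-d)_+$. Let $f$ equal $3,-8,6$ at distances $1,2,3$ and vanish from distance 4 onwards, and put $\phi=\psi_1+f/20$.

The anchor $A(\phi)=\phi(5)$ is exact, and $f$ is orthogonal to $1$ and $\psi_1$ under the distribution of pairwise distances. In a treated cluster,
$$
S[\psi_1]=(10,13,14,13,10),\qquad S[f]=(1,4,-10,4,1),
$$
and both vanish in a control cluster. Regressing the second vector on the first gives slope $-8/7$ and intercept $96/7$. The direct effect thus has bias $24/35$, all of it leakage, for every $K$ and every allocation with both arms present.

### 4.3 Conditions

We now ask which working class is best, and whether any other estimator can improve on it. Distance is measured in units of the kernel range, and $b\ge1$ is fixed.

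**Condition 1 (Geometry).** The domain $\mathcal D\subset\mathbb R^2$ is a union of $K$ convex polygonal clusters with disjoint interiors. Their sides have lengths in $[1/b,b]$ and their angles lie in $[1/b,\pi-1/b]$. The units form a Poisson process of intensity $n\ge1$ on $\mathcal D$, independent of the allocation. The units are also the sources, and each is excluded from its own exposure set, so $q=1$.

Expected cluster sizes are thus of order $n$. From here on, $N=n|\mathcal D|\asymp nK$ is the expected number of units and $N_{\rm obs}$ is the realised number.

Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\|f\|_t^2=(2\pi)^{-2}\int_{\mathbb R^2}|\hat f(\xi)|^2\langle\xi\rangle^{2t}d\xi$. Fix $s>1$. Let $\mathcal H$ be the Hilbert space of radial functions on $\mathbb R^2$ with $\|f\|_s<\infty$ that vanish outside the unit disc. Its elements are continuous, and we identify them with functions of distance.

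**Condition 2 (Kernel and errors).** The kernel is $\phi=\bar e+f$, with $f\in\mathcal H$, $\|f\|_s\le B$ and $|\bar e|\le\bar a$. The parameters $\alpha$ and $\tau$ are unrestricted. Given the design, $\varepsilon\sim N(0,\Sigma)$ with $\Sigma$ known and $\sigma^2I\preceq\Sigma\preceq\Lambda\sigma^2I$. The signal strength $\Gamma=Nn^2B^2/\sigma^2$ is at least one.

The anchor here is the tail value of the kernel. Call a treated cluster *isolated* if all points within distance 3 of it lie in $\mathcal D$ and outside the other treated clusters.

**Condition 3 (Allocation).** At least $p_0K$ treated clusters are isolated, for a fixed $p_0>0$.

Section 5 shows that complete randomisation delivers Condition 3 with high probability when a fixed fraction of the clusters lies away from the edge of the domain.

### 4.4 Estimator

Take $\Omega=\Sigma^{-1}$. For $f\in\mathcal H$, let $f^\flat$ be the residual of $(0,0,f)$ after $\langle\cdot,\cdot\rangle_{\mathbf z}$-projection onto $\mathbb R^2\times\{0\}$. The quadratic form $\|f^\flat\|_{\mathbf z}^2$ has finite rank. Choose an orthonormal basis $(\psi_j)$ of $\mathcal H$ that diagonalises it, with eigenvalues $\lambda_j$, and define
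$$
\mathcal K_B=\mathrm{span}\{\psi_j:\lambda_j\ge B^{-2}\}.
$$
Our estimator $\hat\theta$ is the anchored plug-in of Section 4.1 with working class $\mathcal K_B$. This class depends on neither the outcomes nor the estimand.

### 4.5 Bias and risk without anchor-compatibility

For $u=(\alpha,\tau,f)\in\mathbb R^2\times\mathcal H$, define
$$
\mathcal J(u)=\frac N{\sigma^2}\left\{\alpha^2+\int_{\mathbb R^2}\frac{|\tau+n\hat f(\xi)|^2}{\langle\xi\rangle^{3}}\,d\xi+n\|f\|_0^2\right\}+\frac{\|f\|_s^2}{B^2},
\qquad R(w,c)=\sup_{u\ne0}\frac{\theta(u)^2}{\mathcal J(u)} .
$$
The integral is the information supplied by the shape of the treated area, which is smoothed heavily at high frequencies. The term $n\|f\|_0^2$ is the information supplied by the irregular positions of individual sources. Neither depends on the allocation. Put
$$
k_-=\min\{n^{1/3},\Gamma^{1/(2s+3)}\},\qquad 
k_+=\max\{(\Gamma/n)^{1/(2s)},\Gamma^{1/(2s+3)}\},
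$$
$$
\delta^2=k_+\{k_-^3+k_+\log(ek_+)\}/N .
$$
Below, $C$ depends only on $b$, $s$ and $p_0$.

**Proposition 1 (Realised information).** *Assume Conditions 1 and 2, fix $\mathbf z$, and put $\mathcal J_{\mathbf z}(u)=\|u\|_{\mathbf z}^2+B^{-2}\|f\|_s^2$. With probability at least $1-C\delta^2$ over the unit locations, $\mathcal J_{\mathbf z}(u)\le C\mathcal J(u)$ for all $u$. If Condition 3 holds, then on the same event $\mathcal J_{\mathbf z}(u)\ge\mathcal J(u)/(C\Lambda)$ for all $u$.*

**Theorem 2 (Bias and minimax risk).** *Assume Conditions 1 and 2 and fix $\mathbf z$. With probability at least $1-C\delta^2$ over the unit locations, the following hold simultaneously for all $(w,c)$. Moments are conditional on the locations and the allocation.*

*(i) Under Condition 3, the plug-in with class $\mathcal K_B$ exists, and for every parameter allowed by Condition 2,*
$$
\{\mathbb E\hat\theta-\theta+\ell\bar e\}^2+\mathrm{Var}(\hat\theta)\le C\Lambda R(w,c).
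$$

*(ii) Whether or not Condition 3 holds, every estimator $\check\theta$ satisfies*
$$
\sup\mathbb E(\check\theta-\theta)^2\ge\ell^2\bar a^2+R(w,c)/C,
$$
*where the supremum is over the parameters allowed by Condition 2.*

*(iii) $R(w,c)$ has the orders in Table 1. For the dose–response rows, $d\neq d'$ lie in $(0,1)$ and the constants may also depend on them.*

| Estimand | $\ell$ | $R$ when $n\le\Gamma^{3/(2s+3)}$ | $R$ when $n\ge\Gamma^{3/(2s+3)}$ |
|---|---|---|---|
| $\tau_{DE}$ | $1$ | $\sigma^2n^{1/3}/N$ | $\sigma^2\Gamma^{1/(2s+3)}/N$ |
| $\phi(d)$ | $1$ | $B^2(\Gamma/n)^{-(2s-1)/(2s)}$ | $B^2\Gamma^{-(2s-1)/(2s+3)}$ |
| $\phi(d)-\phi(d')$ | $0$ | as for $\phi(d)$ | as for $\phi(d)$ |
| $\tau_{\rm cluster}$ | size-weighted mean cluster size | $\sigma^2/N$ | $\sigma^2/N$ |
| $ATE_{\rm trial}$ | $N_{\rm obs}$ | $\sigma^2/N$ | $\sigma^2/N$ |

*Table 1. Level leverage and order of the remaining risk.*

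By (2), the expression in braces in (i) is the sum of the shape and leakage terms, so both are controlled without anchor-compatibility. Under Condition 3 with $\Lambda$ bounded, the minimax risk has order
$$
\ell^2\bar a^2+R(w,c),
$$
and $\hat\theta$ attains it. The level floor of Watson et al. (2026, Corollary 2) therefore binds every estimator, and $R$ measures the unavoidable risk above that floor.

The theorem is informative when $\delta$ is small. The definitions give $k_-^3=\Gamma k_+^{-2s}$, and hence
$$
\delta^2\lesssim\{\Gamma^{4/(2s+3)}+\Gamma^{1/s}\log(e\Gamma)\}/N .
$$
So $\delta\to0$ as $N\to\infty$ if $nB/\sigma$ is bounded, which bounds the total spillover that a unit receives through $f$. The same holds if $B/\sigma$ is bounded and $s>9/2$, since then $\Gamma=O(N^3)$. Neither case needs a relation between $K$ and $n$. Both increasing-domain and infill sequences are covered.

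## 5. Design for spatial estimands

### 5.1 Choice of allocation

**Proposition 2 (Complete randomisation).** *Assume Condition 1, and suppose that at least $K/b$ clusters have their 3-neighbourhoods inside $\mathcal D$. Under complete randomisation with $p\in[1/b,1-1/b]$, Condition 3 holds with probability at least $1-C/K$, for some $p_0$ depending only on $b$.*

The lower bound in Theorem 2 holds for every allocation. Suppose that Proposition 2 applies, $\Lambda$ is bounded, and $\delta$ and $1/K$ are small. Then no allocation of the same clusters, chosen independently of the unit locations, improves the order of the conditional risk over complete randomisation. This is true of all estimands at once.

### 5.2 Cluster size

Suppose in addition that $nB\asymp\sigma$. The two regimes of Table 1 then meet at $n\asymp K^{3/(2s)}$.

Below this size, the direct effect has $R\asymp\sigma^2/(Kn^{2/3})$. The loss of $n^{1/3}$ against the parametric rate arises because a concentrated kernel mimics own treatment. The scaled dose–response value $n\phi(d)$ has $R\asymp\sigma^2K^{-(2s-1)/(2s)}$, so a denser population does not improve its order. Above the critical size, the shape of the treated area takes over, and the latter rate becomes $\sigma^2N^{-(2s-1)/(2s+3)}$.

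### 5.3 Accuracy of the anchor

The level term dominates the minimax risk once $|\ell|\bar a$ exceeds the order of $R^{1/2}$. The threshold for $\bar a$ is $\sigma(k_-/N)^{1/2}$ for the direct effect, and $\sigma N^{-3/2}$ for universal rollout.

## 6. Conclusions

Under the conditions of Corollary 1, leakage approaches a design constant that need not vanish. In the planar model, a working class adapted to the design reduces shape error, leakage and variance together to the smallest possible order.

The results have limits. Both theorems use the linear exposure mapping with an identity link, and neither covers estimated weights or profiled lengthscales. Theorem 2 requires a known range and a known Sobolev ball, and its constants are not optimised. Its two bounds differ by the factor $\Lambda$. They therefore need not match when the errors include cluster effects or a spatial field of fixed variance, for which $\Lambda$ can be unbounded.

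## Supplementary Material

### S1. Standard tools

**(T1)** If $\mathbf z$ is uniform among allocations with a fixed number of treated clusters, and $\mathbf z^{kl}$ swaps coordinates $k$ and $l$, then
$$
\mathrm{Var}\,F\le\frac1{2K}\sum_{k<l}\mathbb E\{F(\mathbf z^{kl})-F(\mathbf z)\}^2 .
$$
This is the spectral gap of random transpositions (Diaconis and Shahshahani, 1981).

**(T2)** Let $\mathcal X$ be a Poisson process of intensity $n$ on $\mathcal D$. For integrable $g$,
$$
\mathbb E\sum_{x\in\mathcal X}g(x,\mathcal X\setminus\{x\})=n\int_{\mathcal D}\mathbb E\,g(x,\mathcal X)\,dx .
$$
For square integrable $Z$, with $D_tZ=Z(\mathcal X\cup\{t\})-Z(\mathcal X)$,
$$
\mathrm{Var}\,Z\le n\int_{\mathcal D}\mathbb E(D_tZ)^2dt .
$$
These are the Mecke equation and the Poincaré inequality (Last and Penrose, 2017, Theorems 4.1 and 18.7). Summing over coordinates extends the latter to Hilbert-valued $Z$.

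**(T3)** For Hilbert-valued $g$, the centred sum $W=\sum_{x\in\mathcal X}g(x)-n\int g$ has $\mathbb E|W|^2=n\int|g|^2$ and $\mathbb E|W|^4\le3(n\int|g|^2)^2+n\int|g|^4$. This follows from the formula for Poisson cumulants.

### S2. Proofs of Theorem 1 and Corollary 1

Put $x=\mathbf z-p\mathbf 1$, which has mean zero and covariance $v(I-\mathbf 1\mathbf 1^\top/K)$, with $v\le1/2$. Consider $F=x^\top Lx+2g^\top x$ with $L$ symmetric. Let $h_{kl}$ be the difference of the $k$th and $l$th coordinate vectors. A swap changes $F$ by zero or by $\pm2h_{kl}^\top(Lx+g)+h_{kl}^\top Lh_{kl}$.

Since $\sum_{k<l}h_{kl}h_{kl}^\top\preceq KI$, the squared changes sum to at most $8K|Lx+g|^2+4K\|L\|_F^2$. By (T1),
$$
\mathrm{Var}\,F\le4|g|^2+4\|L\|_F^2 .
$$
Up to a constant, $\langle u,u'\rangle_{\mathbf z}$ has this form, with $2g=H_u^\top m_{u'}+H_{u'}^\top m_u$ and $L$ the symmetric part of $H_u^\top H_{u'}$. Hence
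$$
\mathrm{Var}\langle u,u'\rangle_{\mathbf z}\le(4/v)\|H_u\|_{\rm op}^2\|u'\|_*^2+2\|H_{u'}\|_{\rm op}^2\|u\|_*^2. \tag{3}
$$

Take a $*$-orthonormal basis $(e_j)$ of $\mathcal U$, and let $\widehat G=(\langle e_j,e_l\rangle_{\mathbf z})$. By (3), $\mathbb E\|\widehat G-I\|_F^2\le5(J+2)^2\gamma/v$. The set $\mathcal Z_0=\{\|\widehat G-I\|_F\le1/2\}$ has the stated probability by Markov's inequality.

We have $(0,0,\tilde e)=\Pi_*(0,0,\tilde e)+r$, so (2) gives $\mathrm{rem}=\theta(\Pi_{\mathbf z}r)$. On $\mathcal Z_0$,
$$
\mathrm{rem}^2\le4\|\theta\|_*^2\sum_j\langle e_j,r\rangle_{\mathbf z}^2 .
$$
Each $\langle e_j,r\rangle_{\mathbf z}$ has mean zero. Applying (3) proves the theorem.

For the corollary, let $u\in\mathcal U$ have coefficient vector $\beta$. The Schur test gives $\|H_u\|_{\rm op}\lesssim|\beta|$, and by assumption $\|u\|_*^2\gtrsim K|\beta|^2$. Thus $\gamma$ and $\|\theta\|_*^2$ are $O(1/K)$. For $u'=(0,0,\phi-\bar e)$ we have $\|H_{u'}\|_{\rm op}\lesssim1$ and $\|u'\|_*^2\lesssim K$. Therefore $\|r\|_*^2\lesssim K$, and $\|H_r\|_{\rm op}\le\|H_{u'}\|_{\rm op}+\gamma^{1/2}\|u'\|_*\lesssim1$. Theorem 1 now gives the claim. ∎

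### S3. Three lemmas

From now on we rescale the outcomes so that $\sigma=1$. Let $\mu_u$ be the measure $\tau\Delta_0+nf(x)\,dx$, where $\Delta_0$ is the unit mass at the origin. Put
$$
\mathcal E(u)=\int|\hat\mu_u(\xi)|^2\langle\xi\rangle^{-3}d\xi .
$$
By Condition 1, clusters have boundedly many sides, bounded diameter and area bounded below. In particular $|\mathcal D|\asymp K$.

**Lemma 1 (One cluster).** *For every cluster $\mathcal C$ and every $u$, $\|\mu_u*1_{\mathcal C}\|_0^2\asymp\mathcal E(u)$.*

*Proof of the upper bound.* For a unit vector $\omega$ and $k\ge1$, the divergence theorem gives
$$
|\hat1_{\mathcal C}(k\omega)|\le k^{-1}\sum_{e}\min\{b,\ 2/(k|\omega\cdot t_e|)\},
$$
where $t_e$ is the unit tangent of side $e$. The mean square over $\omega$ is $O(k^{-3})$. Since $\hat1_{\mathcal C}$ is bounded and $\hat\mu_u$ is radial, Plancherel's theorem gives the bound.

*Proof of the lower bound.* Choose coordinates $(x,t)$ in which one side is $[0,L]\times\{0\}$ and $\mathcal C\subset\{t\ge0\}$. Let $[l(t),r(t)]$ be the slice of $\mathcal C$ at height $t$. For $|\zeta|\le1/b$, put
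$$
P_\zeta(t)=\int_{l(t)}^{r(t)}e^{-i\zeta x}dx,
$$
with $P_\zeta(t)=0$ when the slice is empty. As $|\zeta|L\le1$, we have $|P_\zeta(0)|\ge1/(2b)$.

The distributional derivative is $P_\zeta'=P_\zeta(0)\Delta_0+\nu$, with $\nu$ a measure on $(0,\infty)$. Convexity bounds the total variation of $\nu$. On $(0,t_0)$, where $t_0=b^{-1}\sin(1/b)$, both slice endpoints lie on the adjacent sides, so $\nu$ has density at most $2\cot(1/b)$ in modulus. We may therefore choose $\lambda$, depending only on $b$, such that
$$
\int e^{-\lambda t}d|\nu|\le2\cot(1/b)/\lambda+Ce^{-\lambda t_0}\le1/(4b).
$$

Let $\mu_\zeta$ be the Fourier transform of $\mu_u$ in the variable $x$. It is a finite measure in $t$, supported on $[-1,1]$. Put $W(t)=\mu_\zeta((-\infty,t])$. Then
$$
\mu_\zeta*P_\zeta=P_\zeta(0)W+W*\nu .
$$
As for a Volterra equation, Young's inequality with an exponential weight gives
$$
\|e^{-\lambda t}(\mu_\zeta*P_\zeta)\|_{L^2}\ge(4b)^{-1}\|e^{-\lambda t}W\|_{L^2}.
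$$
The convolution vanishes for $t<-1$, so $\|\mu_\zeta*P_\zeta\|_{L^2}\gtrsim\|W\|_{L^2(-1,2)}$.

Take a smooth $\chi$ equal to one on $(-\infty,3/2]$ and zero on $[2,\infty)$. Then $\mu_\zeta=(\chi W)'-\chi'W$, whence
$$
\int|\hat\mu_u(\zeta,\xi_2)|^2\langle\xi_2\rangle^{-2}d\xi_2\lesssim\|W\|^2_{L^2(-1,2)} .
$$
Integrating over $\zeta$ and using Plancherel's theorem in $x$,
$$
\|\mu_u*1_{\mathcal C}\|_0^2\gtrsim\int_{|\xi_1|\le1/b}|\hat\mu_u(\xi)|^2\langle\xi\rangle^{-2}d\xi .
$$
The strip contains a fraction of order $\langle k\rangle^{-1}$ of the circle $|\xi|=k$. Since $\hat\mu_u$ is radial, the last integral is $\gtrsim\mathcal E(u)$. ∎

The 1-neighbourhoods of the clusters have bounded overlap. So if $U$ is a union of $j$ clusters,
$$
\|\mu_u*1_U\|_0^2\lesssim j\,\mathcal E(u). \tag{4}
$$

**Lemma 2 (Radial bounds).** *For $f\in\mathcal H$, $k\ge1$ and $t\in\{-3/2,s\}$,*
$$
f(x)^2\lesssim\min(k^2,k/|x|)\,(\|f\|_0^2+k^{-2s}\|f\|_s^2),\qquad 
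|\hat f(\xi)|^2\lesssim\langle\xi\rangle^{-1-2t}\|f\|_t^2 .
$$

*Proof.* The factor $k^2$ follows from Fourier inversion and Cauchy–Schwarz, because $\int(1+k^{-2s}\langle\xi\rangle^{2s})^{-1}d\xi\lesssim k^2$. Integrating $(f^2)'$ along a ray gives the inequality of Strauss (1977),
$$
f(x)^2\le\|f\|_0\|\nabla f\|_0/(\pi|x|).
$$
Together with $\|\nabla f\|_0^2\le k^2(\|f\|_0^2+k^{-2s}\|f\|_s^2)$, this gives the factor $k/|x|$.

For the second bound, take a smooth compactly supported $\chi$ equal to one on the unit disc. From $f=\chi f$ and Cauchy–Schwarz,
$$
|\hat f(\xi)|^2\lesssim\int|\hat f(\xi')|^2|\hat\chi(\xi-\xi')|\,d\xi' .
$$
Average over the circle $|\xi|=k$, for any $k\ge0$; the left side is constant there. We have $|\hat\chi(\xi-\xi')|\lesssim\langle k-|\xi'|\rangle^{-2|t|}\langle\xi-\xi'\rangle^{-2}$, and the last factor has circular average $O(\langle k\rangle^{-1})$. The inequality $\langle k\rangle^{2t}\lesssim\langle\xi'\rangle^{2t}\langle k-|\xi'|\rangle^{2|t|}$ completes the proof. ∎

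Put $\rho=k_-^3/N$, and note that
$$
\rho/n^2=B^2k_+^{-2s}\le1/(Nn). \tag{5}
$$

**Lemma 3 (The unit ball).** *If $\mathcal J(u)\le1$, then*
$$
\alpha^2\le1/N,\quad\tau^2\lesssim k_-/N,\quad\|f\|_0^2\lesssim\rho/n^2,\quad 
f(x)^2\lesssim\min(k_+^2,k_+/|x|)\,\rho/n^2 .
$$

*Proof.* The first bound is immediate. Put $g=n\hat f$ and $k=k_-\ge1$. The last two terms of $\mathcal J$ sum to
$$
(2\pi)^{-2}N\int|g|^2\left(n^{-1}+\langle\xi\rangle^{2s}/\Gamma\right)d\xi .
$$
The bracket is at least $k^{-3}$ for $|\xi|\ge k$. Using also $N\mathcal E(u)\le1$,
$$
\int_{|\xi|\ge k}|g|^2\lesssim\rho,\qquad\int_{|\xi|\le2k}|\tau+g|^2\lesssim\rho .
$$
On the annulus $k\le|\xi|\le2k$ these give $\tau^2k^2\lesssim\rho$. It follows that $\int_{|\xi|\le k}|g|^2\lesssim\rho$, which yields the third bound. The fourth follows from Lemma 2 with $k=k_+$ and (5). ∎

### S4. Proof of Proposition 1

Let $U$ be the treated region and $\mathcal X$ the set of units. Define
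$$
F_u(x)=\alpha+\tau1_U(x)+\sum_{t\in\mathcal X\cap U,\ t\ne x}f(x-t),\qquad 
\bar F_u=\alpha+\mu_u*1_U .
$$
Put $Q(u)=\sum_{x\in\mathcal X}F_u(x)^2=|\eta_u|^2$. Condition 2 gives $Q(u)/\Lambda\le\|u\|_{\mathbf z}^2\le Q(u)$.

*Step 1: the expected form.* By (T2) and (T3),
$$
\mathbb EQ(u)=n\int_{\mathcal D}\bar F_u^2+n^2\int_{\mathcal D}f^2*1_U .
$$
By (4), the first term is $\lesssim N\{\alpha^2+\mathcal E(u)\}$. The second is at most $Nn\|f\|_0^2$. Thus $\mathbb EQ\lesssim\mathcal J$ for every allocation.

Now assume Condition 3. The $3/2$-neighbourhoods of the isolated clusters are disjoint and lie in $\mathcal D$. On the neighbourhood of such a cluster $\mathcal C$, $\bar F_u=\alpha+\mu_u*1_{\mathcal C}$. This equals $\alpha$ on the shell at distances between $1$ and $3/2$ from $\mathcal C$.

The integral of $\bar F_u^2$ over the neighbourhood is therefore $\gtrsim\alpha^2$, and it is also at least $\frac12\|\mu_u*1_{\mathcal C}\|_0^2-C\alpha^2$. By Lemma 1 it is $\gtrsim\alpha^2+\mathcal E(u)$. Each isolated cluster also contributes $|\mathcal C|\,\|f\|_0^2$ to $\int_{\mathcal D}f^2*1_U$. Summing over these clusters gives, for some $c_1>0$ depending only on $b$ and $p_0$,
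$$
\mathbb EQ(u)+B^{-2}\|f\|_s^2\ge c_1\mathcal J(u). \tag{6}
$$

*Step 2: bounds on a basis.* Steps 2 and 3 do not use Condition 3. The form $\mathcal J$ makes $\mathbb R^2\times\mathcal H$ a separable Hilbert space. Choose an orthonormal basis $e_j=(\alpha_j,\tau_j,f_j)$ in which all but two elements have $\alpha_j=\tau_j=0$.

Let $\mathbf f(x)$, $\mathbf F(x)$ and $\bar{\mathbf F}(x)$ be the $\ell^2$ vectors with entries $f_j(x)$, $F_{e_j}(x)$ and $\bar F_{e_j}(x)$. The norm of each is the supremum of the corresponding linear functional over the unit ball. Lemma 3 and (5) give
$$
T_2:=\int|\mathbf f|^2\lesssim\frac{k_+}{Nn},\qquad 
T_4:=\int|\mathbf f|^4\lesssim\frac{k_+^2\log(ek_+)}{(Nn)^2},\qquad 
\sup_x|\bar{\mathbf F}(x)|^2\lesssim\rho .
$$
Likewise $\sum_j|\hat f_j(\xi)|^2\lesssim\rho/n^2$ for every $\xi$. By Plancherel's theorem, every $h\in L^2(\mathbb R^2)$ satisfies
$$
\int\Big|\int\mathbf f(x-t)h(x)\,dx\Big|^2dt\lesssim(\rho/n^2)\|h\|_0^2. \tag{7}
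$$

We also need
$$
n\int_{\mathcal D}|\bar{\mathbf F}|^2\lesssim k_+. \tag{8}
$$
The two exceptional basis elements contribute $O(1)$, by Step 1. On the subspace $\alpha=\tau=0$, the bound $\mathcal J\le1$ implies $Nn^2\|f\|_{-3/2}^2\lesssim1$ and $\|f\|_s\le B$. By Lemma 2, the remaining elements satisfy
$$
Nn^2\sum_j|\hat f_j(\xi)|^2\lesssim\min\{\langle\xi\rangle^2,\Gamma\langle\xi\rangle^{-1-2s}\}.
$$
By (4), their contribution to (8) is at most a constant times
$$
\int\min\{\langle\xi\rangle^{-1},\Gamma\langle\xi\rangle^{-4-2s}\}\,d\xi\lesssim\Gamma^{1/(2s+3)}\le k_+ .
$$

*Step 3: concentration.* The form $Q$ is represented by the operator $T=\sum_{x\in\mathcal X}\mathbf F(x)\otimes\mathbf F(x)$. Operator norms in this step are Hilbert–Schmidt norms. Adding a unit at $t$ changes $T$ by
$$
D_tT=\mathbf F(t)\otimes\mathbf F(t)+1_U(t)\Big\{Y_t+Y_t^\top+\sum_{x\in\mathcal X}\mathbf f(x-t)\otimes\mathbf f(x-t)\Big\},
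$$
where $Y_t=\sum_{x\in\mathcal X}\mathbf f(x-t)\otimes\mathbf F(x)$. By (T2), $\mathbb E\|T-\mathbb ET\|^2\le n\int_{\mathcal D}\mathbb E\|D_tT\|^2dt$.

By (T3) and (8), the first and last terms of $D_tT$ contribute at most a constant times
$$
n\int_{\mathcal D}|\bar{\mathbf F}|^4+N\{(nT_2)^2+nT_4\}\lesssim\rho k_++\frac{k_+^2\log(ek_+)}N=\delta^2 .
$$

For $Y_t$ we apply (T2) a second time. We have $\mathbb EY_t=n\int_{\mathcal D}\mathbf f(x-t)\otimes\bar{\mathbf F}(x)\,dx$ and
$$
D_yY_t=\mathbf f(y-t)\otimes\mathbf F(y)+1_U(y)\sum_{x\in\mathcal X}\mathbf f(x-t)\otimes\mathbf f(x-y).
$$
Split the second moment of the last sum into its squared mean and its variance. Then $n\int_{\mathcal D}\mathbb E\|Y_t\|^2dt$ is at most a constant times the sum of four terms:
$$
\begin{aligned}
n\int\|\mathbb EY_t\|^2dt&\lesssim\rho\,n\int_{\mathcal D}|\bar{\mathbf F}|^2\lesssim\rho k_+,\\
n^2\int_{\mathcal D}\int|\mathbf f(y-t)|^2\,\mathbb E|\mathbf F(y)|^2\,dt\,dy&\lesssim nT_2(k_++NnT_2)\lesssim k_+^2/N,\\
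n^4\int_{\mathcal D}\int\Big\|\int_{\mathcal D}\mathbf f(x-t)\otimes\mathbf f(x-y)\,dx\Big\|^2dt\,dy&\lesssim\rho NnT_2\lesssim\rho k_+,\\
n^3\int_{\mathcal D}\iint|\mathbf f(x-t)|^2|\mathbf f(x-y)|^2\,dx\,dt\,dy&= N(nT_2)^2\lesssim k_+^2/N .
\end{aligned}
$$
The first and third lines apply (7) to each coordinate of the second tensor factor. The second uses (8) and $\mathbb E|\mathbf F|^2\le|\bar{\mathbf F}|^2+nT_2$.

Hence $\mathbb E\|T-\mathbb ET\|^2\lesssim\delta^2$. By Markov's inequality, with probability at least $1-C\delta^2$,
$$
|Q(u)-\mathbb EQ(u)|\le\tfrac12c_1\mathcal J(u)\quad\text{for all }u .
$$
Step 1 now gives both claims. ∎

### S5. Proof of Theorem 2

We work on the event of Proposition 1.

*Part (i).* The lower bound on $\mathcal J_{\mathbf z}$ shows that $\|\cdot\|_{\mathbf z}$ is positive definite on $\mathcal U_0=\mathbb R^2\times\{0\}$. The vectors $\psi_j^\flat$ are $\langle\cdot,\cdot\rangle_{\mathbf z}$-orthogonal to $\mathcal U_0$ and to one another, with squared norms $\lambda_j$. The fit therefore exists.

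Put $\theta_j=\theta(\psi_j^\flat)$ and $V_0=\max_{\mathcal U_0}\theta(u)^2/\|u\|_{\mathbf z}^2$. Orthogonality and Proposition 1 give
$$
V_0+\sum_j\frac{\theta_j^2}{\lambda_j+B^{-2}}=\sup_u\frac{\theta(u)^2}{\mathcal J_{\mathbf z}(u)}\le C\Lambda R(w,c).
$$
The triple $u_0$ of Section 3 is an element of $\mathcal U_0$ plus $\sum_j\beta_j\psi_j^\flat$, with $\sum_j\beta_j^2\le B^2$. The projection $\Pi_{\mathbf z}$ removes exactly the terms with $\lambda_j<B^{-2}$. By (1),
$$
\mathbb E\hat\theta-\theta+\ell\bar e=-\sum_{\lambda_j<B^{-2}}\beta_j\theta_j,\qquad 
\mathrm{Var}(\hat\theta)=V_0+\sum_{\lambda_j\ge B^{-2}}\theta_j^2/\lambda_j .
$$
Apply Cauchy–Schwarz to the first sum. Since $\min(B^2,1/\lambda_j)\le2/(\lambda_j+B^{-2})$, part (i) follows.

*Part (ii).* As $\mathcal J_{\mathbf z}\le C\mathcal J$, there is a $u$ with $\mathcal J_{\mathbf z}(u)\le1$ and $\theta(u)^2\ge R(w,c)/(2C)$. Its kernel has norm at most $B$, and $\|u\|_{\mathbf z}\le1$.

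Take the prior under which $u_0=\pm u$ and $\bar e=\pm\bar a$, with independent fair signs. It is supported on the allowed parameters, because $\alpha$ and $\tau$ are free. The data are independent of $\bar e$ and have density $p_\pm$ when $u_0=\pm u$. By (1), the Bayes risk is
$$
\ell^2\bar a^2+\theta(u)^2\int\frac{2p_+p_-}{p_++p_-}\ \ge\ \ell^2\bar a^2+\theta(u)^2\int\min(p_+,p_-).
$$
The last integral equals $2\Phi(-\|u\|_{\mathbf z})\ge0.3$, where $\Phi$ is the standard normal distribution function. This proves (ii).

*Part (iii), direct effect.* Lemma 3 gives $R\lesssim k_-/N$. For the converse, let $\chi$ be smooth and radial, supported in the unit disc, with integral one. Take $k=k_-$, $\alpha=0$, $\tau=1$ and $nf(x)=-k^2\chi(kx)$. Then
$$
|\tau+n\hat f(\xi)|=|1-\hat\chi(\xi/k)|\lesssim\min(1,|\xi|/k),
$$
so $\mathcal E(u)\lesssim1/k$. Consequently
$$
\mathcal J(u)\lesssim N(k^{-1}+k^2/n+k^{2s+2}/\Gamma)\lesssim N/k,
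$$
and $R\asymp k_-/N$.

*Part (iii), dose–response.* Lemma 3 and (5) give $R\lesssim B^2k_+^{1-2s}$ for both rows. For the converse, take a smooth $\chi$ on $\mathbb R$ with $\chi'(0)=0$ and $\chi''(0)=-1$. Let it be supported within $\frac12\min(d,1-d)$ of zero, and also within $\frac12|d-d'|$ of zero for the contrast. With $k=k_+$, put
$$
h(x)=\chi\{k(|x|-d)\},\qquad f=-k^{-2}\nabla^2h .
$$
Then $f\in\mathcal H$ and $f(d)=1$, while $f(d')=0$ for the contrast.

Differentiation gives $\|h\|_t^2\lesssim k^{2t-1}$ for integers $t\ge0$, and interpolation extends this to real $t\ge0$. Thus $\|f\|_t^2\lesssim k^{2t-1}$ for $t\ge-2$. Using $t=-3/2,\,0,\,s$,
$$
\mathcal J(0,0,f)\lesssim B^{-2}k^{2s-1}\left(\Gamma k^{-2s-3}+\Gamma k^{-2s}/n+1\right)\lesssim B^{-2}k^{2s-1}.
$$
Hence $R\asymp B^2k_+^{1-2s}$. In both $k_-$ and $k_+$, the first argument applies when $n\le\Gamma^{3/(2s+3)}$ and the second otherwise. This gives the first three rows of Table 1.

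*Part (iii), cluster and rollout effects.* Partition $\mathcal D$ into blocks $\mathcal B$. These are the clusters for $\tau_{\rm cluster}$, and $\mathcal D$ alone for $ATE_{\rm trial}$. Then $\theta(u)=\tau+Z(f)/N_{\rm obs}$, where $Z(f)$ sums $f(x-t)$ over ordered pairs of distinct units in a common block. Taking $u=(0,1,0)$ gives $R\gtrsim1/N$.

For the upper bound, (T2) gives
$$
\tau+\mathbb EZ(f)/N=|\mathcal D|^{-1}\sum_{\mathcal B}\int_{\mathcal B}\mu_u*1_{\mathcal B}.
$$
By Cauchy–Schwarz and (4), its square is $\lesssim\mathcal E(u)\le\mathcal J(u)/N$.

Let $\mathbf Z=(Z(f_j))_j$. Lemma 3 gives $|\mathbb E\mathbf Z|\lesssim N\rho^{1/2}$. The increment $D_t\mathbf Z$ is twice the sum of $\mathbf f(x-t)$ over the units in the block of $t$. So (T2) and (T3) give
$$
\mathbb E|\mathbf Z-\mathbb E\mathbf Z|^2\lesssim N(\rho+nT_2)\lesssim N\delta^2 .
$$
Since $\rho$ and $1/N$ are at most $\delta^2$, outside a further event of probability $C\delta^2$ we have
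$$
|\mathbf Z-\mathbb E\mathbf Z|\le N^{1/2},\qquad|N_{\rm obs}-N|\le\min\{N/2,(N/\rho)^{1/2}\}.
$$
These imply $|\mathbf Z/N_{\rm obs}-\mathbb E\mathbf Z/N|\lesssim N^{-1/2}$. Thus $\theta(u)^2\lesssim\mathcal J(u)/N$ for all $u$, and $R\asymp1/N$. ∎

### S6. Proof of Proposition 2

At most $m$ other clusters lie within distance 3 of any cluster, where $m$ depends only on $b$. For $K\ge2bm$, each of the interior clusters is treated and isolated with probability at least $b^{-1}(2b)^{-m}$. The expected number of isolated treated clusters is therefore at least $2p_0K$, where $p_0=(2b^2)^{-1}(2b)^{-m}$.

A swap changes this number by at most $2(m+1)$. By (T1), its variance is at most $K(m+1)^2$. Chebyshev's inequality gives the result, and smaller $K$ is covered by enlarging $C$. ∎
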